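\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[a4paper,left=2cm,right=2cm,top=2.5cm,bottom=2cm]{geometry}
\usepackage{hyperref}
\newcommand{\bs}{\boldsymbol}
\newcommand{\E}{\mathbb E}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cum}{\operatorname{cum}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\nm}[1]{\|#1\|_{\star}}
\renewcommand{\hat}{\widehat}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\allowdisplaybreaks
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title[Optimal inference in a growing branching network]{Optimal inference in a growing interactive\\ branching network with partial information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
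We consider a network of $d$ individuals who start message threads according to Poisson laws and answer each other according to Bernoulli laws. Only the numbers of messages sent and received by each individual are recorded, during $N$ time slots. Hasanli, Mandjes and Wang showed that, for fixed $d$ and strictly positive parameters, a moment estimator of the $2d^2-2d$ pairwise parameters is consistent and asymptotically normal.

\noindent We let the network grow and determine the best attainable accuracy. For parameters in a fixed compact box with positive immigration rates, a given pair can be estimated consistently if and only if $N/d^2\to\infty$, and all pairs simultaneously if and only if $N/(d^2\log d)\to\infty$. We construct an explicit estimator that is asymptotically normal throughout the range $N/d^2\to\infty$ and attains the minimax quadratic risk, including its constant, among all estimators. In a homogeneous network with reply probability $m$, it reduces the asymptotic variance of the earlier estimator of a reply probability by the factor $2/m^2$.

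\noindent For fixed $d$ we also remove the positivity assumptions: every parameter that affects the latent process has a consistent and asymptotically normal estimator.

\medskip
\noindent{\sc Keywords.} Branching process $\circ$ partial observation $\circ$ growing network $\circ$ efficiency
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Communication systems often keep a record of how much each user sends and receives, but not of who talks to whom. Such totals still carry information about individual pairs, because one message is counted at both of its endpoints. In a large network this information is faint, since each total also contains the traffic with all other partners. This raises two questions: how long must the network be observed, and how should the observations be used?

\smallskip
{\it Model \& objectives ---}
We work with the Poisson--Bernoulli model of Hasanli, Mandjes and Wang \cite{HMW}. Individual $i$ starts threads with individual $j$ at rate $\lambda_{ij}$, and a message from $i$ to $j$ is answered in the next time slot with probability $m_{ij}$. The $2d$ outgoing and incoming totals are observed during $N$ time slots. The main result of that paper \cite[Thm.~1]{HMW} states that an estimator built from lag-1 and lag-2 covariances is consistent and asymptotically normal, provided that $d$ is fixed and all parameters are positive. Growing networks, statistical efficiency and zero-valued parameters are listed there as directions for further research. We address all three.

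\smallskip
{\it Literature \& contribution ---}
Recovering pairwise traffic from totals is the subject of network tomography. Identifiability was proved by Vardi \cite{Vardi} for Poisson traffic and by Cao et al.\ \cite{Cao} for a Gaussian model. It was extended to dependent flows in \cite{SM}, and to general integer-valued flows by Hazelton \cite{Haz}, who cautions that very long samples may be needed. Cram\'er--Rao bounds for a fixed network with a mean--variance relationship are computed in \cite{BVJ}. Moment estimation for another partially observed branching process is studied in \cite{BMW}. We know of no earlier result on the present model with $d\to\infty$, and of no earlier lower bound for it.

Our contribution consists of the following results.
\begin{itemize}
\item[$\circ$] For fixed $d$, consistency and asymptotic normality hold on the entire stable parameter space, for every parameter that affects the latent process (Theorem~\ref{T1}).
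\item[$\circ$] For dense networks with $d\to\infty$ and $N/d^2\to\infty$, an explicit estimator of the four parameters of the pair $\{i,j\}$ is asymptotically normal with covariance $J_{ij}^{-1}/N$. The matrix $J_{ij}$ is explicit and of order $d^{-2}$ (Theorem~\ref{T2}).
\item[$\circ$] No estimator, likelihood-based or otherwise, has a smaller asymptotic risk. This holds in the minimax sense for every pair, and in the local minimax sense for all but a vanishing fraction of the pairs (Theorem~\ref{T3}).
\item[$\circ$] The optimal error is of order $d/\sqrt N$ for one pair and $d\sqrt{(\log d)/N}$ uniformly over all pairs (Theorems~\ref{T2} and~\ref{T4}).
\end{itemize}

The upper bounds use classical tools: the same-time covariance identity of network tomography \cite{Cao,Vardi}, cumulants \cite{Bri}, spectral weights in the manner of Whittle \cite{Whi}, and a one-step correction in the manner of Le Cam \cite[Sec.~5.7]{vdV}. The main difficulty lies in the lower bounds, which must hold for the exact likelihood of a non-Markovian count process of growing dimension. We use the fact that two messages can exchange recipients without changing the data. This is the basic move on contingency tables of Diaconis and Sturmfels \cite{DS}. Averaging such exchanges turns the latent score into a polynomial with the same conditional expectation given the data and a much smaller variance. We compute that variance with Charlier polynomials, which were applied to margins of Poisson arrays in \cite{Gri}, and with Bargmann's complex Gaussian norm \cite{Bar}.

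\smallskip
{\it Organization ---}
Section~\ref{sec:model} fixes the notation and rewrites the model in terms of independent threads. Section~\ref{sec:mom} contains the moment calculations. The estimators are analyzed in Section~\ref{sec:est}, and the lower bounds are proved in Section~\ref{sec:low}. Section~\ref{sec:conc} concludes.

\section{Model and notations}\label{sec:model}

Let $d\ge3$. The number $X_{ij,n}$ of messages from $i$ to $j\ne i$ at time $n$ obeys
\begin{equation}\label{model}
X_{ij,n+1}=I_{ij,n+1}+\sum_{k=1}^{X_{ji,n}}\xi_{ji,n+1,k},
\end{equation}
where the $I_{ij,n}\sim\operatorname{Poisson}(\lambda_{ij})$ and $\xi_{ij,n,k}\sim\operatorname{Bernoulli}(m_{ij})$ are all independent. We assume $\lambda_{ij}\ge0$, $m_{ij}\in[0,1]$ and $m_{ij}m_{ji}<1$, and take the process stationary. By Poisson thinning, the $X_{ij,n}$ at a fixed time are independent Poisson variables, with means
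\[
\mu_{ij}=\lambda_{ij}+m_{ji}\mu_{ji}=\frac{\lambda_{ij}+m_{ji}\lambda_{ji}}{1-m_{ij}m_{ji}}.
\]
Let $Y_{i,n}:=\sum_{l\ne i}X_{il,n}$ and $Z_{i,n}:=\sum_{l\ne i}X_{li,n}$. With $V_{ij,n}:=(X_{ij,n},X_{ji,n})^\top$, put
\[
U_{i,n}:=(Y_{i,n},Z_{i,n})^\top=\sum_{l\ne i}V_{il,n},\qquad
U'_{j,n}:=(Z_{j,n},Y_{j,n})^\top=\sum_{k\ne j}V_{kj,n}.
\]
The data are $W:=(U_{i,n})_{1\le i\le d,\,1\le n\le N}$. We call each $Y_{i,n}$ and $Z_{i,n}$ an \emph{observed count}.

Write $\bs\theta_{ij}:=(\lambda_{ij},\lambda_{ji},m_{ij},m_{ji})^\top$, and let $\bs\theta$ collect all parameters. For growing networks we fix $0<\lambda_-<\lambda_+$ and $0<m_+<\beta<1$, and define
\[
K:=[\lambda_-,\lambda_+]^2\times[0,m_+]^2,\qquad
\Theta_d:=\{\bs\theta:\bs\theta_{ij}\in K\text{ for all }i\ne j\}.
\]
The constants $C$ and $d_0$, and those implied by $O(\cdot)$, depend only on $K$ and $\beta$ and may change from line to line. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|_p$ for the $L^p$-norm.

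It is convenient to count threads rather than messages. A \emph{position} is a pair $s=(n,\iota)$ with $1\le n\le N$ and $\iota\in\{1,2\}$, and $V_{ij,s}$ denotes coordinate $\iota$ of $V_{ij,n}$. In this way $V_{ij}$, $U_i$ and $U_j'$ become vectors of length $2N$. A \emph{pattern} $t$ is a non-empty set of $|t|$ positions at consecutive times, with alternating $\iota$. Let $\mathsf N_{ij,t}$ be the number of threads between $i$ and $j$ whose messages in the observation window occupy exactly $t$. A bar denotes reversal of $\iota$, and $(i,j,t)$ and $(j,i,\bar t)$ are regarded as the same \emph{type}.

By Poisson marking, the counts of the finitely many types are independent Poisson variables, and
\begin{equation}\label{threads}
V_{ij,s}=\sum_{t\ni s}\mathsf N_{ij,t}.
\end{equation}
The mean $\nu_{ij,t}$ of $\mathsf N_{ij,t}$ is a product of three factors. The first is the immigration rate of the first message, or its stationary mean if $t$ starts at time $1$. The second is the product of the $|t|-1$ reply probabilities. The third is the probability that the last message is not answered, or $1$ if $t$ ends at time $N$. Identifying $s$ with the pattern $\{s\}$, we therefore have on $\Theta_d$
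\begin{equation}\label{nu}
\nu_{ij,t}+|\nabla_{\bs\theta_{ij}}\nu_{ij,t}|\le C\beta^{|t|},\qquad \nu_{ij,s}\ge\lambda_-(1-m_+).
\end{equation}

\section{Moments in stationarity}\label{sec:mom}

We first express the parameters through observable covariances. We then bound the fluctuations of the empirical covariances, and finally introduce the weights with which they are to be combined.

\subsection{Cross-covariances}
Let $\gamma_{ij}(h):=\Cov(V_{ij,n+h},V_{ij,n})$, so that $\gamma_{ij}(-h)=\gamma_{ij}(h)^\top$.

\begin{lemma}\label{L1}
For $i\ne j$ and $h\in\mathbb Z$ we have $\Cov(U_{i,n+h},U'_{j,n})=\gamma_{ij}(h)$. For $h\ge0$,
\[
\gamma_{ij}(h)=A^h\begin{pmatrix}\mu_{ij}&0\\0&\mu_{ji}\end{pmatrix},\qquad A:=\begin{pmatrix}0&m_{ji}\\m_{ij}&0\end{pmatrix}.
\]
In particular,
\begin{equation}\label{inv}
\lambda_{ij}=\gamma_{ij}(0)_{11}-\gamma_{ij}(1)_{12},\qquad
m_{ij}=\frac{\gamma_{ij}(1)_{21}}{\gamma_{ij}(0)_{11}}\quad\text{if }\mu_{ij}>0.
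\end{equation}
\end{lemma}

\begin{proof}
Different unordered pairs are independent, and $\{i,j\}$ is the only one that contributes to both $U_i$ and $U_j'$. By \eqref{model}, the conditional mean of $V_{ij,n+1}$ given the past is $(\lambda_{ij},\lambda_{ji})^\top+AV_{ij,n}$. Hence $\gamma_{ij}(h+1)=A\gamma_{ij}(h)$ for $h\ge0$.
\end{proof}

\begin{remark}
The lag-0 identity $\Cov(Y_{i,n},Z_{j,n})=\mu_{ij}$ is not used in \cite{HMW}. It is the reason why \eqref{inv} remains valid when reply probabilities vanish.\hfill$\Diamond$
\end{remark}

\subsection{Empirical moments}
In this subsection we assume only that, for some $D\ge1$ and $\beta\in(0,1)$,
\begin{equation}\label{A}
\sum_{l\ne k}(\mu_{kl}+\mu_{lk})\le D\quad\text{for all }k,\qquad m_{kl}m_{lk}\le\beta^2\quad\text{for all }k\ne l.
\end{equation}
Constants in statements made under \eqref{A} depend on $\beta$ alone. On $\Theta_d$, the condition holds with $D=Cd$.

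Each thread contributes $0$ or $1$ to an observed count. By \eqref{threads}, the joint cumulant of observed counts $O_1,\dots,O_r$ at times $n_1,\dots,n_r$ is thus the mean number of threads that contribute to all of them. Such a thread must survive from the first of these times to the last, so
\begin{equation}\label{cum}
0\le\cum(O_1,\dots,O_r)\le D\beta^{\max_qn_q-\min_qn_q-1}.
\end{equation}

Let $\mathcal I_h:=\{n:1\le n\le N,\ 1\le n+h\le N\}$. A ring denotes centering by the true mean, and $\bar U_i$, $\bar U_j'$ are sample means. Define
\[
\hat\gamma_{ij}(h):=\frac1N\sum_{n\in\mathcal I_h}(U_{i,n+h}-\bar U_i)(U'_{j,n}-\bar U'_j)^\top,\qquad
\Delta_{ij}[h]:=\frac1N\sum_{n\in\mathcal I_h}\big(\mathring U_{i,n+h}\mathring U_{j,n}'^{\top}-\gamma_{ij}(h)\big).
\]

\begin{lemma}\label{L2}
Under \eqref{A}, the following holds uniformly over all pairs and lags.
\begin{itemize}
\item[(a)] Every joint cumulant of order $r\ge2$ of entries of the matrices $\Delta_{ij}[h]$ has modulus at most $(2r)!\,(CD)^rN^{1-r}$.
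\item[(b)] If $p\ge2$ is even and $32p^3\le N$, then
\[
\|\Delta_{ij}[h]\|_p\le CD\sqrt{p/N},\qquad \|\hat\gamma_{ij}(h)-\gamma_{ij}(h)-\Delta_{ij}[h]\|_p\le CDp/N.
\]
\item[(c)] Let $N\to\infty$, where $d$, $D$ and $\bs\theta$ may vary. Consider a fixed number of linear combinations of entries of the $\sqrt N\Delta_{ij}[h]/D$, with deterministic coefficients bounded in $\ell^1$. If their covariance matrix converges, then they converge jointly to the centered normal law with the limiting covariance.
\end{itemize}
\end{lemma}

\begin{proof}
(a) We must bound $N^{-r}$ times a sum, over $n_1,\dots,n_r$, of joint cumulants of $r$ products of two centered counts. The factors of the $q$th product are taken at times $n_q+h_q$ and $n_q$. By the Leonov--Shiryaev formula \cite[Thm.~2.3.2]{Bri}, each such cumulant is a sum over the partitions of the $2r$ factors that connect all $r$ products. The summand is the product of the cumulants of the blocks. Blocks of size one contribute zero, so there are at most $r$ blocks.

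By \eqref{cum}, the cumulant of a block is at most $D/\beta$ times the sum, over all orderings of the block, of $\prod\beta^{|\text{time difference}|}$, the product being over consecutive elements. There are at most $4^r(2r)!$ partitions into ordered blocks. For each of them, the consecutive elements define a connected graph on $\{1,\dots,r\}$. Keep only the factors of a spanning tree and sum over the $n_q$, leaves first. The result is at most $N((1+\beta)/(1-\beta))^{r-1}$, which proves (a).

(b) Let $S$ be centered, with $r$th cumulant bounded by $(2r)!\,b^rN$ for all $r\ge2$. For $2\le r\le p$ we have $(2r)!/r!\le8^rp^{r-2}$. The moment--cumulant relation thus gives, for every $x>0$,
\[
\E[S^p]\le p!\,x^{-p}\exp\Big(N\sum_{r=2}^p(8bx)^rp^{r-2}\Big).
\]
If $4p^3\le N$ and $8bx=\sqrt{p/N}$, the exponent is at most $2p$. Hence $\|S\|_p\le8e^2b\sqrt{pN}$ for even $p$. With $b=CD$ this is the first bound.

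By \eqref{cum} and the same ordering argument, a partial sum over time of a centered count satisfies the cumulant bound with $b=C\sqrt D$. After division by $N$, its $L^{2p}$-norm is therefore at most $C\sqrt{Dp/N}$. Each entry of $\hat\gamma_{ij}(h)-\gamma_{ij}(h)-\Delta_{ij}[h]$ consists of three products of two such averages and an entry of $(|\mathcal I_h|/N-1)\gamma_{ij}(h)$. The latter is $O(D|h|\beta^{|h|}/N)$, and the second bound follows.

(c) By (a) and multilinearity, all cumulants of order $r\ge3$ tend to zero. The claim follows by the method of moments.
\end{proof}

\subsection{Spectral densities and weights}
We identify a sequence of real $2\times2$ matrices $\phi[h]$ with the function $\phi(\omega)=\sum_h\phi[h]e^{-\mathrm ih\omega}$, and write
\[
\langle\phi,\psi\rangle:=\sum_{h\in\mathbb Z}\tr\big(\phi[h]^\top\psi[h]\big)=\frac1{2\pi}\int_{-\pi}^{\pi}\tr(\phi^*\psi)\,d\omega,\qquad
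\nm\phi:=\sup_h(1+|h|)^3|\phi[h]|.
\]
Let $\mathbf T(\phi)$ be the $2N\times2N$ matrix with $(n,n')$ block $\phi[n-n']$.

From now on let $\bs\theta\in\Theta_d$, unless stated otherwise. The spectral density of $V_{ij}$ has coefficients $f_{ij}[h]=\gamma_{ij}(h)$. By Lemma~\ref{L1},
\begin{equation}\label{spec}
f_{ij}=\Phi^{-1}Q(\Phi^*)^{-1},\qquad\Phi:=I-Ae^{-\mathrm i\omega},\qquad
Q:=\operatorname{diag}(\mu_{ij}-m_{ji}^2\mu_{ji},\ \mu_{ji}-m_{ij}^2\mu_{ij}).
\end{equation}
The spectral densities of $U_i$ and $U_j'$ are $F_i:=\sum_{l\ne i}f_{il}$ and $G_j:=\sum_{k\ne j}f_{kj}$. Let $\partial_a$ denote differentiation in coordinate $a\in\{1,\dots,4\}$ of $\bs\theta_{ij}$. We define the $4\times4$ matrix $J_{ij}$ and the weights $w_{ij}^a$ by
\begin{equation}\label{J}
(J_{ij})_{ab}:=\big\langle F_i^{-1}(\partial_af_{ij})G_j^{-1},\partial_bf_{ij}\big\rangle,\qquad
w^a_{ij}:=\sum_b(J_{ij}^{-1})_{ab}\,F_i^{-1}(\partial_bf_{ij})G_j^{-1}.
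\end{equation}

\begin{lemma}\label{L3}
The matrix $d^2J_{ij}$ is symmetric, with eigenvalues in $[1/C,C]$, and
\begin{equation}\label{wid}
\langle w_{ij}^a,\partial_bf_{ij}\rangle=\bs1_{\{a=b\}},\qquad\langle w_{ij}^a,F_iw_{ij}^bG_j\rangle=(J_{ij}^{-1})_{ab}.
\end{equation}
The functions $F_i/d$, $G_j/d$, $d^2F_i^{-1}(\partial_af_{ij})G_j^{-1}$ and $w^a_{ij}$ are bounded by $C$ in $\nm\cdot$, as are $f_{ij}$ and its first two derivatives in $\bs\theta_{ij}$. Moreover, $d^2J_{ij}$ and $w^a_{ij}$ (in $\nm\cdot$) are $C$-Lipschitz with respect to
\[
\varrho_{ij}(\bs\theta,\bs\theta'):=|\bs\theta_{ij}-\bs\theta'_{ij}|+\frac1d\sum_{l\ne i}|\bs\theta_{il}-\bs\theta'_{il}|+\frac1d\sum_{k\ne j}|\bs\theta_{kj}-\bs\theta'_{kj}|.
\]
\end{lemma}

\begin{proof}
By \eqref{spec}, $f_{ij}$ is smooth in $(\omega,\bs\theta_{ij})$. Since $Q\ge\lambda_-I$, we have $f_{ij}\ge\lambda_-I/4$ on $K$. Hence $F_i/d$, $G_j/d$ and their inverses are bounded and $\varrho_{ij}$-Lipschitz in the $C^3$-norm in $\omega$, which dominates $\nm\cdot$ up to a constant. The real matrix $J_{ij}$ is the Gram matrix of the functions $F_i^{-1/2}(\partial_af_{ij})G_j^{-1/2}$. So it is symmetric, and $d^2\bs v^\top J_{ij}\bs v$ is within constant factors of $\sum_h|\partial_{\bs v}\gamma_{ij}(h)|^2$. This sum is at most $C|\bs v|^2$, and differentiating \eqref{inv} shows that it is at least $|\bs v|^2/C$. The remaining claims follow from \eqref{J}.
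\end{proof}

\begin{lemma}\label{L4}
If $\nm\phi,\nm\psi\le1$, then
\[
N\Cov\big(\langle\phi,\Delta_{ij}\rangle,\langle\psi,\Delta_{ij}\rangle\big)=\langle\phi,F_i\psi G_j\rangle+O(1+d^2/N),
\]
whereas $N\Cov(\langle\phi,\Delta_{ij}\rangle,\langle\psi,\Delta_{kl}\rangle)=O(d)$ if $\{k,l\}\ne\{i,j\}$.
\end{lemma}

\begin{proof}
Up to an additive constant, $N\langle\phi,\Delta_{ij}\rangle=\mathring U_i^\top\mathbf T(\phi)\mathring U_j'$. For centered variables,
\begin{align*}
\Cov(O_1O_2,O_3O_4)={}&\Cov(O_1,O_3)\Cov(O_2,O_4)\\&+\Cov(O_1,O_4)\Cov(O_2,O_3)+\cum(O_1,O_2,O_3,O_4).
\end{align*}
A cumulant that involves two different individuals only counts threads between them, so it satisfies \eqref{cum} with $C$ in place of $D$. In the first claim, the last two terms therefore contribute $O(1)$. The first term contributes $N^{-1}\tr(\mathbf T(\phi)^\top\mathbf T(F_i)\mathbf T(\psi)\mathbf T(G_j))$, to which Lemma~\ref{LT} in the appendix applies. In the second claim, each product of covariances has at most one factor of order $d$.
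\end{proof}

\section{Estimation and asymptotic normality}\label{sec:est}

\subsection{Estimators and identifiability}
Inserting $\hat\gamma_{ij}$ into \eqref{inv} gives the estimators
\[
\check\lambda_{ij}:=\hat\gamma_{ij}(0)_{11}-\hat\gamma_{ij}(1)_{12},\qquad
\check m_{ij}:=\hat\gamma_{ij}(1)_{21}\big/\hat\gamma_{ij}(0)_{11},
\]
with $\check m_{ij}:=0$ if the denominator vanishes. If $\mu_{ij}=0$, then $i$ never writes to $j$, and $m_{ij}$ has no influence even on the latent process. By \eqref{inv}, this is the only obstacle to identification.

To obtain an efficient estimator we make one correction. Let $\tilde{\bs\theta}\in\Theta_d$ be obtained by clipping each $\check\lambda_{ij}$ to $[\lambda_-,\lambda_+]$ and each $\check m_{ij}$ to $[0,m_+]$. A tilde denotes evaluation at $\tilde{\bs\theta}$. With $\hat f_{ij}[h]:=\hat\gamma_{ij}(h)$, define $\hat{\bs\theta}_{ij}$ for $i<j$ by
\begin{equation}\label{est}
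\hat\theta^a_{ij}:=\tilde\theta^a_{ij}+\big\langle\tilde w^a_{ij},\hat f_{ij}-\tilde f_{ij}\big\rangle,\qquad a=1,\dots,4.
\end{equation}
This requires no optimization, and no tuning beyond the choice of $K$.

\subsection{Consistency and asymptotic normality}
Our first theorem does not assume that $\bs\theta\in\Theta_d$.

\begin{theorem}[Arbitrary stable parameters]\label{T1}
\leavevmode
\begin{itemize}
\item[(a)] Fix $d$ and any $\lambda_{ij}\ge0$, $m_{ij}\in[0,1]$ with $m_{ij}m_{ji}<1$. As $N\to\infty$, all $\sqrt N(\check\lambda_{ij}-\lambda_{ij})$, together with all $\sqrt N(\check m_{ij}-m_{ij})$ for which $\mu_{ij}>0$, converge jointly to a centered normal law.
\item[(b)] Under \eqref{A}, if $N\ge C\log^3d$, then $\E\max_{i\ne j}|\check\lambda_{ij}-\lambda_{ij}|\le CD\sqrt{(\log d)/N}$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Condition \eqref{A} holds for some $D$ and $\beta$. The entries of $N\Delta_{ij}[0]$ and $N\Delta_{ij}[1]$ are partial sums of jointly stationary sequences, whose cross-covariances are summable by \eqref{cum}. The covariance matrix of the entries of $\sqrt N\Delta_{ij}[0]$ and $\sqrt N\Delta_{ij}[1]$ therefore converges. Now apply Lemma~\ref{L2}(b),(c) and the delta method to \eqref{inv}.

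(b) Take $p=2\lceil\log d\rceil$ in Lemma~\ref{L2}(b). The expected maximum of at most $d^2$ variables is at most $d^{2/p}\le e$ times their largest $L^p$-norm.
\end{proof}

\begin{theorem}[Growing networks]\label{T2}
Let $\bs\theta\in\Theta_d$ and $N\ge Cd^2$.
\begin{itemize}
\item[(a)] For all $i<j$ and $\bs c\in\mathbb R^4$,
\[
\E\big(\bs c^\top(\hat{\bs\theta}_{ij}-\bs\theta_{ij})\big)^2=\frac{\bs c^\top J_{ij}^{-1}\bs c}{N}\Big(1+O\Big(\frac1{d^2}+\frac d{\sqrt N}\Big)\Big).
\]
\item[(b)] $\E\max_{i<j}|\hat{\bs\theta}_{ij}-\bs\theta_{ij}|\le Cd\sqrt{(\log d)/N}$.
\item[(c)] If $d\to\infty$ and $N/d^2\to\infty$, then, along any sequence of parameters and pairs,
\[
\sqrt N\,J_{ij}^{1/2}\big(\hat{\bs\theta}_{ij}-\bs\theta_{ij}\big)\xrightarrow{\ d\ }\mathcal N(0,I_4).
\]
Here $J_{ij}$ may be replaced by $\tilde J_{ij}$. For any fixed number of distinct pairs the convergence is joint, with independent limits.
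\end{itemize}
\end{theorem}

\begin{proof}
Put
\[
\mathcal E_{ij}:=\sum_h(1+|h|)^{-3}\big(|\hat\gamma_{ij}(h)-\gamma_{ij}(h)|+|\hat\gamma_{ji}(h)-\gamma_{ji}(h)|\big).
\]
Lemma~\ref{L2}(b) gives $\|\mathcal E_{ij}\|_p\le Cd\sqrt{p/N}$ for $p=4$ and for $p=2\lceil\log d\rceil$. We have $|\tilde{\bs\theta}_{ij}-\bs\theta_{ij}|\le C\mathcal E_{ij}$. Indeed, this follows from \eqref{inv} if both empirical denominators are at least $\lambda_-/2$. Otherwise $\mathcal E_{ij}\ge\lambda_-/2$, and it follows because $K$ is bounded. In particular, $\|\varrho_{ij}(\tilde{\bs\theta},\bs\theta)\|_4\le Cd/\sqrt N$.

By \eqref{est} and Lemma~\ref{L3}, also $|\hat{\bs\theta}_{ij}-\bs\theta_{ij}|\le C\mathcal E_{ij}$. This yields (b), as in the proof of Theorem~\ref{T1}(b).

Dropping the subscript $ij$, the first identity in \eqref{wid}, used at $\tilde{\bs\theta}$, gives
\begin{align*}
\hat\theta^a-\theta^a={}&\langle w^a,\Delta\rangle+\langle w^a,\hat f-f-\Delta\rangle+\langle\tilde w^a-w^a,\hat f-f\rangle\\
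&+\Big\langle\tilde w^a,\ f-\tilde f-\sum_b(\theta^b-\tilde\theta^b)\,\partial_b\tilde f\Big\rangle.
\end{align*}
The second term has $L^2$-norm $O(d/N)$ by Lemma~\ref{L2}(b). By Lemma~\ref{L3}, the third is bounded by $C\varrho_{ij}(\tilde{\bs\theta},\bs\theta)\mathcal E_{ij}$, and the fourth by $C\mathcal E_{ij}^2$. Hence
\begin{equation}\label{lin}
\big\|\hat\theta^a_{ij}-\theta^a_{ij}-\langle w^a_{ij},\Delta_{ij}\rangle\big\|_2\le Cd^2/N.
\end{equation}
By Lemma~\ref{L4} and \eqref{wid}, the centered vector $(\langle w^a_{ij},\Delta_{ij}\rangle)_a$ has covariance matrix $(J_{ij}^{-1}+O(1))/N$, and its covariance with the vector of another pair is $O(d/N)$. The eigenvalues of $J_{ij}^{-1}$ are of order $d^2$, so (a) follows from \eqref{lin}. Part (c) follows from \eqref{lin} and Lemma~\ref{L2}(c). The Lipschitz property of $d^2J_{ij}$ allows the replacement by $\tilde J_{ij}$.
\end{proof}

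\begin{example}\label{ex}
Suppose that all $\lambda_{kl}$ equal $\lambda$ and all $m_{kl}$ equal $m>0$, although the statistician does not know this. Then $F_i=G_j=(d-1)f_{ij}$ and $Q=\mu(1-m^2)I$, where $\mu=\lambda/(1-m)$. Use $(m_{ij},m_{ji},Q_{11},Q_{22})$ as coordinates, and let a dot denote a directional derivative. By \eqref{spec}, $\Phi\dot f_{ij}\Phi^*=\dot Q+R+R^*$, where $R=e^{-\mathrm i\omega}\dot A\Phi^{-1}Q$ contains positive lags only. Consequently,
\[
(d-1)^2\,\dot{\bs\theta}_{ij}^\top J_{ij}\dot{\bs\theta}_{ij}=\tr\big((Q^{-1}\dot Q)^2\big)+\frac{2(\dot m_{ij}^2+\dot m_{ji}^2)}{1-m^2}.
\]
In the regime of Theorem~\ref{T2}(c), the asymptotic variance of $\hat m_{ij}$ is therefore $(d-1)^2(1-m^2)/(2N)$.

The estimator of $m_{ij}$ in \cite{HMW} is $\hat\gamma_{ij}(2)_{22}/\hat\gamma_{ij}(1)_{12}$, up to negligible edge effects of order $d^{3/2}/N$ in the covariances. Its linearization is $\langle\phi,\Delta_{ij}\rangle$, with $\phi=(\mu m)^{-1}e^{-2\mathrm i\omega}\Phi^*\operatorname{diag}(0,1)$. By Lemma~\ref{L4}, its asymptotic variance is $(d-1)^2(1-m^2)/(m^2N)$. The ratio of the two variances is $2/m^2$, which equals $12.5$ at $m=0.4$.\hfill$\Diamond$
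\end{example}

\section{Lower bounds and efficiency}\label{sec:low}

We now show that Theorem~\ref{T2} cannot be improved. Throughout this section $d\ge d_0$, and $\varepsilon\mapsto\bs\theta(\varepsilon)$ is a smooth curve in the interior of $\Theta_d$, so that all $\nu_{kl,t}$ are positive. A dot denotes $d/d\varepsilon$, and $\mathcal J(\varepsilon)$ is the Fisher information about $\varepsilon$ in the data $W$.

\subsection{Representations of the score}
Introduce an indeterminate $z_{kl,t}$ for each type. Let $\tau_{kl,t}$ be the operator on bounded functions on $\mathbb Z^{2dN}$ that shifts the argument by the contribution to $W$ of one thread of that type. These operators commute. For real polynomials, write $P\equiv P'$ if the substitution $z_{kl,t}\mapsto\tau_{kl,t}-1$ turns them into the same operator. This relation respects sums and products.

To measure a polynomial we evaluate it at independent, circularly symmetric complex Gaussian variables $\zeta_{kl,t}$ with $\E|\zeta_{kl,t}|^2=1/\nu_{kl,t}$, and put $\|P\|_p:=\|P(\zeta)\|_p$.

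Define the Charlier polynomials by $\sum_rC_r(x;\nu)u^r/r!=e^{-u}(1+u/\nu)^x$, so that $C_1(x;\nu)=x/\nu-1$. Let $P^\diamond$ be the random variable obtained by expanding $P$ into monomials and replacing each power $z_{kl,t}^r$ by $C_r(\mathsf N_{kl,t};\nu_{kl,t})$.

\begin{lemma}\label{L5}
Let $L:=\sum\dot\nu_{kl,t}z_{kl,t}$, the sum being over all types. If $P\equiv L$, then
\[
\frac d{d\varepsilon}\E[\varphi(W)]=\E[\varphi(W)P^\diamond]\quad\text{for all bounded }\varphi,\qquad\text{and}\qquad\mathcal J(\varepsilon)\le\|P^\diamond\|_2^2=\|P\|_2^2.
\]
\end{lemma}

\begin{proof}
The generating function above is the likelihood ratio of $\operatorname{Poisson}(\nu+u)$ to $\operatorname{Poisson}(\nu)$. Differentiating a Poisson expectation in its mean amounts to taking a forward difference of the integrand. So, for $\mathsf N\sim\operatorname{Poisson}(\nu)$, the mean of the $r$th forward difference of a bounded function $\psi$ at $\mathsf N$ is $\E[\psi(\mathsf N)C_r(\mathsf N;\nu)]$. By independence of the types,
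\[
\frac d{d\varepsilon}\E[\varphi(W)]=\E\big[(L(\tau-1)\varphi)(W)\big]=\E\big[(P(\tau-1)\varphi)(W)\big]=\E[\varphi(W)P^\diamond].
\]
The score of $W$ is thus $\E[P^\diamond\mid W]$, which gives the inequality. The product of the likelihood ratios at $u$ and $u'$ has mean $e^{uu'/\nu}$. Hence $\E[C_rC_{r'}]=\bs1_{\{r=r'\}}r!\,\nu^{-r}=\E[\zeta^r\bar\zeta^{r'}]$, which gives the equality of norms.
\end{proof}

Two families of relations are available. A thread has the same effect on $W$ as its separate messages, and two simultaneous messages may exchange recipients. Thus
\begin{equation}\label{rel}
1+z_{kl,t}\equiv\prod_{s\in t}(1+z_{kl,s}),\qquad(1+z_{kl,s})(1+z_{k'l',s})\equiv(1+z_{kl',s})(1+z_{k'l,s})
\end{equation}
for distinct $k,l,k',l'$. Let $\Av$ denote the average over all ordered pairs $(k',l')$ of distinct individuals outside $\{k,l\}$, and define
\begin{align}
r_{kl,s}&:=\Av\big[z_{kl',s}+z_{k'l,s}-z_{k'l',s}+z_{kl',s}z_{k'l,s}-z_{kl,s}z_{k'l',s}\big],\label{r}\\
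q_{kl,t}&:=\prod_{s\in t}(1+r_{kl,s})-1-\sum_{s\in t}r_{kl,s}.\notag
\end{align}
By \eqref{rel},
\begin{equation}\label{red}
z_{kl,s}\equiv r_{kl,s},\qquad z_{kl,t}\equiv\sum_{s\in t}r_{kl,s}+q_{kl,t}.
\end{equation}
The point is that $z_{kl,s}$ has norm of order one, while $r_{kl,s}$ is small. Its leading terms are
\[
x_{k,s}:=\frac1d\sum_{l'\ne k}z_{kl',s},\qquad y_{l,s}:=\frac1d\sum_{k'\ne l}z_{k'l,s}=x_{l,\bar s}.
\]
We write $x_k$ and $y_l$ for the corresponding vectors of length $2N$, and $x$ for the vector of all $x_{k,s}$.

\begin{lemma}\label{L6}
For every real vector $b$ and every real matrix $H$,
\begin{equation}\label{quad}
\|b^\top x\|_4\le C|b|/\sqrt d,\qquad\|x^\top Hx\|_2\le C|H|/d.
\end{equation}
Moreover, $\|r_{kl,s}-x_{k,s}-y_{l,s}\|_4\le C/d$, and
\begin{equation}\label{q}
\|q_{kl,t}\|_4\le\frac{C\beta^{-|t|/2}}d,\qquad
\Big\|q_{kl,t}-\sum_{\{s,s'\}\subseteq t}(x_{k,s}+y_{l,s})(x_{k,s'}+y_{l,s'})\Big\|_4\le\frac{C\beta^{-|t|/2}}{d^{3/2}},
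\end{equation}
where the sum is over two-element subsets.
\end{lemma}

\begin{proof}
On Gaussian polynomials of degree at most two, the $L^4$-norm is at most a constant times the $L^2$-norm \cite[Thm.~5.10]{Jan}. The coefficient of $z_{kl,s}$ in $b^\top x$ is $(b_{k,s}+b_{l,\bar s})/d$, so the first bound in \eqref{quad} follows from \eqref{nu}. It shows that $x(\zeta)=R\zeta'$, where $\zeta'$ is a standard complex Gaussian vector and $R$ is real with operator norm at most $C/\sqrt d$. Hence $\|x^\top Hx\|_2\le\sqrt2\,|R^\top HR|\le C|H|/d$.

The first two averages in \eqref{r} differ from $x_{k,s}$ and $y_{l,s}$ by $O(1/d)$ in norm. Each of the other three is an average of $(d-2)(d-3)$ orthogonal monomials of bounded norm, and so is $O(1/d)$. This proves the bound on $r_{kl,s}$, and shows that $\|r_{kl,s}\|_4\le\sigma:=C/\sqrt d$.

The positions in $t$ have different times, so the $r_{kl,s}(\zeta)$ with $s\in t$ are independent. In the expansion of $\prod_{s\in t}(1+r_{kl,s})$, the products of at least $u$ factors therefore have total norm at most $(|t|\sigma)^u(1+\sigma)^{|t|}$. Use this for $u=2$ and $u=3$, with $d_0$ so large that $1+\sigma\le\beta^{-1/3}$. Replacing $r_{kl,s}$ by $x_{k,s}+y_{l,s}$ in the products of exactly two factors costs $O(|t|^2d^{-3/2})$. This proves \eqref{q}.
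\end{proof}

\subsection{The Fisher information and the exact minimax risk}
A change in $\bs\theta_{ij}$ alone affects the means and autocovariances of $U_i$ and $U_j'$. To hide it, we make opposite changes in other pairs with similar parameters. Put $\eta:=d^{-1/7}$ and $M:=\lceil d^{2/7}\rceil$. Call $(i,j)$ \emph{regular at} $\bs\theta^0$ if, outside $\{i,j\}$, at least $2M$ individuals $l$ satisfy $|\bs\theta^0_{il}-\bs\theta^0_{ij}|\le\eta$, and at least $2M$ individuals $k$ satisfy $|\bs\theta^0_{kj}-\bs\theta^0_{ij}|\le\eta$.

For a regular pair, choose a set $\mathcal S$ of $M$ such individuals $k$, and a disjoint set $\mathcal T$ of $M$ such individuals $l$. Let $\alpha_i=\alpha_j:=1$, and $\alpha_k:=-1/M$ for $k\in\mathcal S\cup\mathcal T$. The map $\Psi(\bs\theta_{kl}):=(\mu_{kl},\mu_{lk},m_{kl},m_{lk})^\top$ is smooth and has a polynomial inverse. Given a unit vector $\bs v\in\mathbb R^4$, define
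\begin{equation}\label{path}
\Psi(\bs\theta_{kl}(\varepsilon)):=\Psi(\bs\theta^0_{kl})+\varepsilon\,\alpha_k\alpha_l\,\Psi'(\bs\theta^0_{ij})\bs v,\qquad k\in\mathcal S\cup\{i\},\quad l\in\mathcal T\cup\{j\},
\end{equation}
and leave all other unordered pairs unchanged. For $|\varepsilon|\le1$ we have $|\bs\theta_{kl}(\varepsilon)-\bs\theta^0_{kl}|\le C|\varepsilon|$ and $\dot{\bs\theta}_{ij}=\bs v+O(|\varepsilon|)$.

\begin{lemma}\label{L7}
Let $(i,j)$ be regular at $\bs\theta^0\in\Theta_d$. If $|\varepsilon|\le1$ and $\bs\theta(\varepsilon)$ lies in the interior of $\Theta_d$, then, for the curve \eqref{path},
\[
\mathcal J(\varepsilon)\le N\,\bs v^\top J_{ij}(\bs\theta^0)\bs v\,\big(1+C(d^{-1/7}+N^{-1/2}+|\varepsilon|)\big).
\]
\end{lemma}

\begin{proof}
All quantities are evaluated at $\bs\theta(\varepsilon)$. In a relation between polynomials, $O(\kappa)$ stands for a polynomial with $\|\cdot\|_2\le C\kappa$. Write $\bs\Gamma_{kl}:=\mathbf T(f_{kl})$, $\mathbf F:=\mathbf T(F_i)$ and $\mathbf G:=\mathbf T(G_j)$. These are the covariance matrices of $V_{kl}$, $U_i$ and $U_j'$, and by \eqref{threads}
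\begin{equation}\label{Gam}
\bs\Gamma_{kl}(s,s')=\sum_{t\ni s,s'}\nu_{kl,t}.
\end{equation}

\emph{Step 1: reduction to a quadratic form.} In Steps 1 and 2, the indices $k$ and $l$ range as in \eqref{path}. By \eqref{red} and \eqref{Gam},
\begin{equation}\label{split}
L\equiv\sum_{k,l}\sum_s\dot{\bs\Gamma}_{kl}(s,s)z_{kl,s}+\sum_{k,l}\sum_t\dot\nu_{kl,t}\,q_{kl,t}.
\end{equation}
The diagonal entries of $\bs\Gamma_{kl}$ are $\mu_{kl}$ and $\mu_{lk}$. So \eqref{path} gives $\dot{\bs\Gamma}_{kl}(s,s)=\alpha_k\alpha_l\dot{\bs\Gamma}_{ij}(s,s)$ exactly. For $k\in\mathcal S$ and $l\in\mathcal T$, suppressing the position $s$, we obtain from \eqref{rel}, \eqref{red} and Lemma~\ref{L6} that
\begin{align*}
z_{ij}-z_{il}-z_{kj}+z_{kl}&\equiv z_{il}z_{kj}-z_{ij}z_{kl}\equiv r_{il}r_{kj}-r_{ij}r_{kl}\\
&=x_iy_j-x_iy_l-x_ky_j+x_ky_l+O(d^{-3/2}).
\end{align*}
Averaging over $\mathcal S\times\mathcal T$ gives $\sum_{k,l}\alpha_k\alpha_lz_{kl,s}\equiv\sum_{k,l}\alpha_k\alpha_lx_{k,s}y_{l,s}+O(d^{-3/2})$. This deals with the first sum in \eqref{split}.

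In the second sum we use \eqref{q}, noting that $|\dot\nu_{kl,t}|\le C|\alpha_k\alpha_l|\beta^{|t|}$ and $\sum_{k,l}|\alpha_k\alpha_l|=4$. The remainders in both sums have no constant term, and involve only the times of $s$ and $t$, respectively. By Lemma~\ref{LL} in the appendix they add up to $O(\sqrt Nd^{-3/2}\sum_\ell\sqrt\ell\,\beta^{\ell/2})$. Using \eqref{Gam}, we arrive at
\begin{equation}\label{step1}
L\equiv\sum_{k,l}x_k^\top\dot{\bs\Gamma}_{kl}y_l+\frac12\sum_kx_k^\top\Big(\sum_l\dot{\bs\Gamma}_{kl}\Big)x_k+\frac12\sum_ly_l^\top\Big(\sum_k\dot{\bs\Gamma}_{kl}\Big)y_l+O(\sqrt Nd^{-3/2}).
\end{equation}
In the first term, the diagonal comes from the first sum in \eqref{split} and the rest from the second. The matrices in the other two terms have zero diagonal, because $\sum_k\alpha_k=\sum_l\alpha_l=0$.

\emph{Step 2: only the pair $(i,j)$ remains.} We have $\dot{\bs\Gamma}_{kl}=\alpha_k\alpha_l\mathbf E(\bs\theta_{kl})$ for a matrix function $\mathbf E$ that does not depend on $(k,l)$. By Lemma~\ref{L3}, its Frobenius norm and its Lipschitz constant on $K$ are at most $C\sqrt N$. By regularity,
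\[
\Big|\sum_l\dot{\bs\Gamma}_{il}\Big|+\Big|\sum_k\dot{\bs\Gamma}_{kj}\Big|\le C\sqrt N(\eta+|\varepsilon|).
\]
Each of the other $2M$ matrices in the second and third terms of \eqref{step1} has norm at most $C\sqrt N/M$. Also $\sum_{(k,l)\ne(i,j)}\alpha_k^2\alpha_l^2\le3/M$. All these matrices occupy different blocks of one quadratic form in $x$. Hence \eqref{quad} yields
\begin{equation}\label{step2}
L\equiv x_i^\top\dot{\bs\Gamma}_{ij}y_j+O\big(\sqrt Nd^{-1}(d^{-1/7}+|\varepsilon|)\big).
\end{equation}

\emph{Step 3: a representative of smaller norm.} The main term in \eqref{step2} has the right order, but not yet the right constant. Define
\[
\mathsf u_s:=\sum_{l\ne i}\sum_{t\ni s}\nu_{il,t}z_{il,t},\qquad\mathsf u'_s:=\sum_{k\ne j}\sum_{t\ni s}\nu_{kj,t}z_{kj,t}.
\]
By \eqref{red}, $\mathsf u_s\equiv\sum_{t\ni s}(g_t+e_t)$, where
\[
g_t:=\sum_{l\ne i}\nu_{il,t}\sum_{s'\in t}x_{i,s'},\qquad
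e_t:=\sum_{l\ne i}\nu_{il,t}\Big(\sum_{s'\in t}(r_{il,s'}-x_{i,s'})+q_{il,t}\Big).
\]
By \eqref{Gam}, $\sum_{t\ni s}g_t=(\mathbf Fx_i)_s$. By \eqref{quad}, $\|\sum_{l\ne i}\nu_{il,t}y_{l,s'}\|_4\le C\beta^{|t|}$. With the other bounds of Lemma~\ref{L6}, this gives
\[
\|g_t\|_4\le C\sqrt d\,\beta^{|t|/2},\qquad\|e_t\|_4\le C\beta^{|t|/2}.
\]
In the same way $\mathsf u'_s\equiv\sum_{t\ni s}(g'_t+e'_t)$, with the same bounds and with $\sum_{t\ni s}g'_t=(\mathbf Gy_j)_s$.

Let $B:=F_i^{-1}\dot f_{ij}G_j^{-1}$ and $\mathbf B:=\mathbf T(B)$, so that $\nm B\le Cd^{-2}$. Then
\[
\mathsf u^\top\mathbf B\mathsf u'\equiv x_i^\top\mathbf{FBG}\,y_j+\sum_{s,s'}\sum_{t\ni s}\sum_{t'\ni s'}\mathbf B(s,s')\big(g_te'_{t'}+e_tg'_{t'}+e_te'_{t'}\big).
\]
Let $h$ be the time difference of $s$ and $s'$. By H\"older's inequality, a summand on the right has $L^2$-norm at most $Cd^{-3/2}(1+|h|)^{-3}\beta^{(|t|+|t'|)/2}$. It has no constant term, and involves at most $|h|+|t|+|t'|$ consecutive times. Given $h$, $|t|$ and $|t'|$, there are at most $4|t||t'|$ configurations $(s,s',t,t')$ up to time translation. Applying Lemma~\ref{LL} to each configuration and summing shows that the whole sum is $O(\sqrt Nd^{-3/2})$.

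Lemma~\ref{LT} gives $|\mathbf{FBG}-\dot{\bs\Gamma}_{ij}|\le C$. By \eqref{quad} and \eqref{step2}, we conclude that
\begin{equation}\label{step3}
L\equiv\mathsf u^\top\mathbf B\mathsf u'+O\big(\sqrt Nd^{-1}(d^{-1/7}+N^{-1/2}+|\varepsilon|)\big).
\end{equation}

\emph{Step 4: the norm.} By \eqref{Gam}, the complex Gaussian vectors $\mathsf u(\zeta)$ and $\mathsf u'(\zeta)$ have covariance matrices $\mathbf F$ and $\mathbf G$, and cross-covariance $\bs\Gamma_{ij}$. The Gaussian fourth-moment formula and Lemma~\ref{LT} give
\[
\|\mathsf u^\top\mathbf B\mathsf u'\|_2^2=\tr(\mathbf B^\top\mathbf{FBG})+\tr\big((\mathbf B\bs\Gamma_{ij})^2\big)=N\langle B,\dot f_{ij}\rangle+O(d^{-2}+Nd^{-4}).
\]
By Lemma~\ref{L3}, $\langle B,\dot f_{ij}\rangle=\dot{\bs\theta}_{ij}^\top J_{ij}\dot{\bs\theta}_{ij}=\bs v^\top J_{ij}(\bs\theta^0)\bs v\,(1+O(|\varepsilon|))$, and $\bs v^\top J_{ij}(\bs\theta^0)\bs v$ is of order $d^{-2}$. The claim now follows from \eqref{step3} and Lemma~\ref{L5}.
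\end{proof}

In the next two theorems the infima are taken over all estimators $T$ based on $W$.

\begin{theorem}[Efficiency]\label{T3}
\leavevmode
\begin{itemize}
\item[(a)] At every $\bs\theta^0\in\Theta_d$, all but at most $Cd^{13/7}$ pairs are regular. Let $(i,j)$ be regular, let $\delta\in(0,1]$, and suppose that $\mathcal B:=\{\bs\theta:\max_{k\ne l}|\bs\theta_{kl}-\bs\theta^0_{kl}|\le\delta\}$ is contained in $\Theta_d$. Then, for every $\bs c\in\mathbb R^4$,
\[
\inf_T\sup_{\bs\theta\in\mathcal B}\E_{\bs\theta}(T-\bs c^\top\bs\theta_{ij})^2\ge\frac{\bs c^\top J_{ij}(\bs\theta^0)^{-1}\bs c}N\Big(1-C\Big(d^{-1/7}+\delta+\frac{d^2}{N\delta^2}\Big)\Big).
\]
\item[(b)] Let $d\to\infty$ and $N/d^2\to\infty$. For every pair $i<j$ and every $\bs c\ne0$,
\[
\inf_T\sup_{\bs\theta\in\Theta_d}\E_{\bs\theta}(T-\bs c^\top\bs\theta_{ij})^2=\frac{1+o(1)}N\,\max_{\bs\theta\in\Theta_d}\bs c^\top J_{ij}(\bs\theta)^{-1}\bs c,
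\]
and $T=\bs c^\top\hat{\bs\theta}_{ij}$ attains this risk.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Partition $K$ into at most $C\eta^{-4}$ cells of diameter at most $\eta$, and fix $i$. If the first regularity requirement fails for $j$, then the cell of $\bs\theta^0_{ij}$ contains $\bs\theta^0_{il}$ for at most $2M$ indices $l$. So it fails for at most $CM\eta^{-4}=O(d^{6/7})$ values of $j$. The second requirement is symmetric, and the count follows.

We use the van Trees inequality \cite{GL} in the following form. Consider a smooth one-parameter family with finite Fisher information, and a smooth function $\psi$. Give $\varepsilon$ the prior density $\kappa^{-1}\cos^2(\pi\varepsilon/(2\kappa))$ on $[-\kappa,\kappa]$. Then the Bayes quadratic risk for $\psi(\varepsilon)$ is at least
\[
\frac{(\E\,\dot\psi(\varepsilon))^2}{\E\,\mathcal J(\varepsilon)+\pi^2/\kappa^2}.
\]
Let $\bs c\ne0$, write $J:=J_{ij}(\bs\theta^0)$, and take the curve \eqref{path} with $\bs v:=J^{-1}\bs c/|J^{-1}\bs c|$. Choose $\kappa=\delta/C$, so that the curve stays in the interior of $\mathcal B$, and let $\psi(\varepsilon):=\bs c^\top\bs\theta_{ij}(\varepsilon)$. By Lemma~\ref{L3}, $\bs c^\top\bs v\ge|\bs c|/C$, so $\dot\psi=\bs c^\top\bs v\,(1+O(\delta))$. Now apply Lemma~\ref{L7}, using $(\bs c^\top\bs v)^2/(\bs v^\top J\bs v)=\bs c^\top J^{-1}\bs c$ and $N^{-1/2}\le\delta+d^2/(N\delta^2)$.

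(b) The upper bound is Theorem~\ref{T2}(a). For the lower bound, put $\delta:=(d^2/N)^{1/3}$ and start from a maximizer of $\bs c^\top J_{ij}^{-1}\bs c$. Move every $\bs\theta_{kl}$ by $O(\delta)$ so that it has distance at least $\delta$ from the boundary of $K$. Then set $2M$ of the $\bs\theta_{il}$ and $2M$ of the $\bs\theta_{kj}$ equal to $\bs\theta_{ij}$. At the resulting point the pair $(i,j)$ is regular. Its $\varrho_{ij}$-distance from the maximizer is $O(\delta+M/d)$, so Lemma~\ref{L3} and part (a) complete the proof.
\end{proof}

\subsection{The required number of observations}
It remains to show that the conditions on $N$ in Theorem~\ref{T2}, including the logarithm in part (b), are necessary.

\begin{theorem}[Necessary sample size]\label{T4}
There is a constant $c_0>0$, depending only on $K$ and $\beta$, such that for all $d\ge d_0$ and $N\ge1$,
\begin{align}
\inf_T\sup_{\bs\theta\in\Theta_d}\mathbb P_{\bs\theta}\Big(|T-m_{12}|\ge c_0\min\Big\{1,\frac d{\sqrt N}\Big\}\Big)&\ge\frac14,\label{low1}\\
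\inf_T\sup_{\bs\theta\in\Theta_d}\mathbb P_{\bs\theta}\Big(\max_{i\ne j}|T_{ij}-m_{ij}|\ge c_0\min\Big\{1,d\sqrt{\frac{\log d}N}\Big\}\Big)&\ge1-\frac1{\sqrt d}.\label{low2}
\end{align}
Both bounds also hold with $\lambda$ in place of $m$.
\end{theorem}

\begin{proof}
Let all $\bs\theta^0_{kl}$ equal the center of $K$. For an ordered pair $(i,j)$, let $\bs\theta^{ij}(\varepsilon)$ be obtained from $\bs\theta^0$ by adding $\varepsilon$ to $m_{ij}$ and subtracting $\varepsilon\mu_{ij}$ from $\lambda_{ji}$. For $\varepsilon$ below a small constant, this curve stays in the interior of $\Theta_d$. It leaves all stationary means unchanged, so $\sum_{t\ni s}\dot\nu_{ij,t}=0$ for every $s$. By \eqref{red},
\[
L\equiv P:=\sum_t\dot\nu_{ij,t}\,q_{ij,t}.
\]
From \eqref{nu}, \eqref{q} and Lemma~\ref{LL} we get $\|P\|_2\le C\sqrt N/d$. By Lemma~\ref{L5}, the laws of $W$ at $\bs\theta^0$ and $\bs\theta^{ij}(\varepsilon)$ are within total variation distance $C\varepsilon\sqrt N/d$. This is at most $1/2$ if $\varepsilon$ is a small multiple of $\min\{1,d/\sqrt N\}$, and then every test between the two has an error probability of at least $1/4$. Taking $(i,j)=(1,2)$ for $m$ and $(i,j)=(2,1)$ for $\lambda$ proves \eqref{low1}.

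For \eqref{low2} we may assume $N\ge d$. Indeed, extra observations can be ignored, and the minimum equals $1$ for all $N\le d$. Put $p:=\log d$. We claim that
\begin{equation}\label{Lp}
\|P^\diamond\|_p\le C\sqrt{pN}/d.
\end{equation}
We use Rosenthal's inequality with the constants of \cite[Thm.~4.1]{Pin}: for independent centered variables $S_n$ and $p\ge2$,
\begin{equation}\label{Ros}
\Big\|\sum_nS_n\Big\|_p\le C\sqrt p\Big(\sum_n\|S_n\|_2^2\Big)^{1/2}+Cp\Big(\sum_n\|S_n\|_p^p\Big)^{1/p},
\end{equation}
where $C$ is an absolute constant.

The polynomials $r_{ij,s}$, $q_{ij,t}$ and $P$ have degree at most one in each indeterminate. For them, $\diamond$ is simply the substitution of the independent variables $\chi_{kl,s}:=\mathsf N_{kl,s}/\nu_{kl,s}-1$, which satisfy $\|\chi_{kl,s}\|_p\le Cp$. By \eqref{Ros}, an average of at least $d-3$ distinct such variables has $L^p$-norm at most $Cp^2/\sqrt d$. Each of the two product terms in \eqref{r} is a convex combination of products of one variable and such an average, with independent factors. Hence $\|r_{ij,s}^\diamond\|_p\le Cp^3/\sqrt d$.

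This bound tends to zero as $d\to\infty$. The argument for \eqref{q} therefore gives
\[
\|\dot\nu_{ij,t}q^\diamond_{ij,t}\|_p\le Cp^6\beta^{|t|/2}/d,\qquad\text{while}\qquad\|\dot\nu_{ij,t}q^\diamond_{ij,t}\|_2\le C\beta^{|t|/2}/d.
\]
Split the patterns of length $\ell$ into $2\ell$ classes, according to the initial direction and the starting time modulo $\ell$. Each class contributes at most $N$ independent centered terms. Applying \eqref{Ros} to each class and summing yields $\|P^\diamond\|_p\le C(\sqrt{pN}+p^7N^{1/p})/d$. Since $N\ge d\ge d_0$, this proves \eqref{Lp}.

Let $\mathcal A$ be an event determined by $W$, and let $a(\varepsilon)$ be its probability at $\bs\theta^{ij}(\varepsilon)$. Lemma~\ref{L5} and H\"older's inequality give $\dot a\le a^{1-1/p}\|P^\diamond\|_p$. By \eqref{Lp},
\begin{equation}\label{ode}
a(\varepsilon)^{1/p}\le a(0)^{1/p}+\frac{C\varepsilon}d\sqrt{\frac Np}.
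\end{equation}
Take $\varepsilon:=c_1\min\{1,d\sqrt{p/N}\}$. Let $\mathcal A_{ij}$ be the event that the maximal error of $T$, measured against $\bs\theta^{ij}(\varepsilon)$, is less than $\varepsilon\min\{1,\lambda_-\}/2$. Whether $T$ estimates $m$ or $\lambda$, these $d(d-1)$ events are disjoint. One of them therefore has probability at most $1/d=e^{-p}$ at $\bs\theta^0$. For small $c_1$, \eqref{ode} shows that its probability at the corresponding $\bs\theta^{ij}(\varepsilon)$ is at most $(e^{-1}+Cc_1)^p\le2^{-p}\le d^{-1/2}$. This proves \eqref{low2}.
\end{proof}

\begin{remark}
Let $d\to\infty$. By Theorems~\ref{T2} and~\ref{T4}, a given pair can be estimated consistently, uniformly over $\Theta_d$, if and only if $N/d^2\to\infty$. The maximal error over all pairs can be made to vanish if and only if $N/(d^2\log d)\to\infty$. These thresholds reflect the density of the network. If the traffic per individual stays bounded, Theorem~\ref{T1}(b) recovers all immigration rates from $O(\log^3d)$ observations.\hfill$\Diamond$
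\end{remark}

\section{Concluding remarks}\label{sec:conc}

In a dense network, the smallest variance with which a pairwise parameter can be estimated from the totals is of order $d^2/N$, and \eqref{J} gives the constant. One weighted correction of a simple moment estimator attains it. As $d\to\infty$, neither higher moments nor the full likelihood can improve the first-order minimax risk.

Some questions are not settled here.
\begin{itemize}
\item[$\circ$] \emph{Small or sparse networks.} Theorem~\ref{T1} covers them, but our lower bounds require large $d$ and immigration rates bounded away from zero.
\item[$\circ$] \emph{Exceptional pairs.} The local bound in Theorem~\ref{T3}(a) excludes a fraction $O(d^{-1/7})$ of the pairs. For such a pair, the autocovariances of its two endpoints may carry additional local information.
\item[$\circ$] \emph{Other distributions.} Our proofs use the independent Poisson threads in \eqref{threads}. We do not know whether second moments remain efficient under other immigration and offspring laws.
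\end{itemize}

\appendix
\section{Two auxiliary lemmas}

Both statements are standard; we include the short proofs.

\begin{lemma}\label{LT}
If $\nm{\phi_0},\dots,\nm{\phi_3}\le1$, then the absolute values of the entries of $\mathbf T(\phi_1)\mathbf T(\phi_2)\mathbf T(\phi_3)-\mathbf T(\phi_1\phi_2\phi_3)$ sum to at most $C$, and
\[
\tr\big(\mathbf T(\phi_0)^\top\mathbf T(\phi_1)\mathbf T(\phi_2)\mathbf T(\phi_3)\big)=N\langle\phi_0,\phi_1\phi_2\phi_3\rangle+O(1).
\]
\end{lemma}

\begin{proof}
Up to sign, block $(n,n')$ of the difference is the sum of $\phi_1[h_1]\phi_2[h_2]\phi_3[h_3]$ over those triples with $h_1+h_2+h_3=n-n'$ for which $n-h_1$ or $n-h_1-h_2$ lies outside $\{1,\dots,N\}$. A given triple occurs for at most $2|h_1|+|h_2|$ values of $n$. Since $\sum_h(1+|h|)|\phi[h]|\le C\nm\phi$, the first claim follows. For the second, combine it with
\[
\tr\big(\mathbf T(\phi)^\top\mathbf T(\psi)\big)=\sum_h(N-|h|)_+\tr\big(\phi[h]^\top\psi[h]\big).\qedhere
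\]
\end{proof}

\begin{lemma}\label{LL}
Let $P_n$, for $n$ in a set of at most $N$ integers, be polynomials without constant term. Suppose that $P_n$ involves only types whose times lie in $\{n,\dots,n+\ell-1\}$. Then $\|\sum_nP_n\|_2\le\sqrt{\ell N}\max_n\|P_n\|_2$.
\end{lemma}

\begin{proof}
By circular symmetry each $P_n(\zeta)$ is centered. Those with $n$ in one residue class modulo $\ell$ are independent, hence orthogonal. The Cauchy--Schwarz inequality over the $\ell$ classes gives $\|\sum_nP_n\|_2^2\le\ell\sum_n\|P_n\|_2^2$.
\end{proof}

\end{document}
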